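# Peak Value-at-Risk under Open-Loop Switching: Quasi-Polynomial Semidefinite Programs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the largest Value-at-Risk (VaR) that a state function of a switched diffusion attains when the switching signal and the evaluation time cannot react to the noise. Existing occupation measure programs allow such reactions and leave a gap at every degree. We close the gap by adjoining finitely many moments of the law to the state. For a fixed polynomial system with nondegenerate noise on a compact set with transversal constraints, a semidefinite program (SDP) of size $\exp(O(\log^{2n+3}(1/\delta)))$ tests any regular VaR level to accuracy $\delta$, where $n$ is the number of states. The same size suffices to bound the peak mean of all normalized polynomials of degree $\log(1/\delta)$ at once. For this second task the growth is optimal up to a constant factor in the exponent: an explicit system with $n=4d+5$ states forces every SDP to have size at least $\exp(\log^{d/8}(1/\delta))$. Under the Exponential Time Hypothesis, the peak median of a fixed 13-state system cannot be computed in time polynomial in $1/\delta$ when the state function is part of the input.

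## 1 Introduction

A switched stochastic system moves between finitely many Stochastic Differential Equations (SDEs) according to a signal $S(t)$. The signal is often exogenous, as with a load schedule or an operator who has no access to the state. Safety analysis then asks for the largest VaR of a state function $p(x)$ over all deterministic signals and times. We call this the open-loop chance-peak problem.

Miller, Tacchi, Sznaier and Jasour [1] introduced chance-peak estimation and its switched version. They upper-bound it by convex programs in occupation measures. The feasible measures of those programs also describe switching and stopping rules that depend on the state, and this creates a gap.

For example, let $dx=\pm dt+\sigma dW$ be stopped on leaving $(-3/4,3/4)$. Let $x(0)=\pm1/2$ with equal probability, and take $p=-x^2$ with horizon 1. Under a common signal and common noise, the two trajectories stay one unit apart until one of them stops. The open-loop peak mean is therefore $-1/4$. State feedback brings the mean arbitrarily close to $0$ as $\sigma\to0$.

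Convergent moment-Sum-of-Squares (SOS) hierarchies are known for deterministic switched systems [2, 3]. For diffusions, such methods address optimal stopping and safety [4, 5] and feedback control [6], and rates are known for exit problems [7]. Open-loop switching is different, because it is a bilinear control problem for the Fokker–Planck equation [8], whose state is infinite-dimensional. Its finite-state analogue is NP-complete [9]. Direct discretization of the signal or of the law costs $\exp(\mathrm{poly}(1/\delta))$.

The contributions are:

- A linear program (LP) in occupation measures that enforces the open-loop information pattern.
- SDP truncations of quasi-polynomial size for the VaR itself, under nondegenerate noise and transversality.
- An unconditional lower bound of the same form for SDPs that bound the peak mean uniformly in the objective, and a conditional lower bound for all VaR algorithms.

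The relation to the closest earlier work is:

- Treating the law as the state, with a value function that is a supremum of linear functions, is classical [10]. So is the link between planning cost and the size of the reachable set of laws [11]. We show that polylogarithmically many explicit polynomial moments suffice, despite corners, absorption, arbitrarily fast switching and a discontinuous payoff.
- Moment hierarchies for evolution equations appear in [12]. To our knowledge, no hierarchy with a size bound was known for the present problem.
- The upper bound borrows geometric meshes from $hp$ finite elements [13], Angenent's parameter trick [14], and kernel inversion [15]. The lower bound transfers a theorem of Lee, Raghavendra and Steurer [16] to a single diffusion in fixed dimension.

Section 2 collects notation and cited results, and Section 3 states the problem and main theorems. Section 4 builds the LP, Section 5 truncates it, and Section 6 selects the moments. Section 7 proves the lower bounds. Section 8 treats degenerate noise, and Section 9 concludes. Appendix A proves a degree bound.

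## 2 Preliminaries

### 2.1 Notation

The integral of $v$ against $\mu$ is $\langle v,\mu\rangle$. For a polynomial, $\|\cdot\|_\infty$ is the maximum modulus on $[-1,1]^n$. The accuracy is $\delta\in(0,1/2)$, and $\Lambda=\log(1/\delta)$. Positive constants $c,C$ may change between lines, and never depend on $\delta$ or on the signal. The *size* of an SDP is the total order of its positive semidefinite (PSD) blocks, scalar variables included.

### 2.2 Switched Processes and Value-at-Risk

Mode $\ell\in1..N_s$ has dynamics and generator
$$dx=f_\ell(x)dt+g_\ell(x)dW,\qquad \mathcal L_\ell v=f_\ell\cdot\nabla v+\tfrac12\mathrm{Tr}(g_\ell g_\ell^T\nabla^2v).$$
A *signal* $S$ is a deterministic piecewise constant choice of mode on an interval $[0,|S|]$, with no dwell time constraint. The signal $\ell^hS$ runs mode $\ell$ for time $h$ and then runs $S$. The signal of duration zero is $\emptyset$.

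The process $x^S$ starts from a law $\mu_0$ and is frozen at its first contact time $\tau$ with the boundary of the state set $X$. As in [1],
$$\mathrm{VaR}_\epsilon(V)=\sup\{\lambda:\mathbb P(V\ge\lambda)\ge\epsilon\}.$$

### 2.3 Cited Results

**Lemma 2.1** (Baldi and Mourrain [17]). *Fix a nonempty set $Y=\{x\in\mathbb R^n:\iota_j(x)\ge0\ \forall j\}$, where $n\ge2$ and the finitely many polynomials $\iota_j$ include $1$ and $1-|x|^2$. Suppose that $\deg G\le\Theta$, $\|G\|_\infty\le\Theta$ and $G\ge1/\Theta$ on $Y$, with $\Theta\ge2$. Then $G=\sum_js_j\iota_j$ for SOS polynomials $s_j$ of degree at most $\Theta^C$.*

The PSD rank of a nonnegative matrix is the least $R$ for which its entries can be written as $\mathrm{Tr}(A_iB_j)$ with PSD matrices $A_i,B_j$ of order $R$.

**Lemma 2.2** (Gouveia, Parrilo and Thomas [18]). *Let $\mathcal C$ be a linear image of an affine section of the PSD cone of order $R$. Evaluate finitely many affine functions that are nonnegative on $\mathcal C$ at finitely many points of $\mathcal C$. The resulting matrix has PSD rank at most $R+1$.*

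In the next lemma, expectations are uniform on $\{0,1\}^k$. A degree-$k$ pseudo-density is a function $\mathcal D$ with $\mathbb E\mathcal D=1$ and $\mathbb E[\mathcal Ds^2]\ge0$ whenever $\deg s\le k/2$.

**Lemma 2.3** ([16, Theorems 3.8 and 5.3]). *Let $G:\{0,1\}^k\to[0,1]$, and let $\mathcal D$ be a degree-$k$ pseudo-density with $\mathbb E[\mathcal DG]<-e$ for some $e\in(0,1]$. For $k'\ge2k$, consider the matrix $[G(y_I)]$ indexed by $k$-subsets $I\subset1..k'$ and points $y\in\{0,1\}^{k'}$. Its PSD rank is at least*
$$\Big(\frac{c\,e\,k'}{k^3\max|\mathcal D|\log k'}\Big)^{k/4}\Big(\frac e{\max|\mathcal D|}\Big)^{3/2}\sqrt{\mathbb EG}.$$
*For odd $k\ge3$, Grigoriev's degree-$k$ pseudo-density satisfies $\max|\mathcal D|\le k^{3/2}$ and $\mathbb E[\mathcal D\,(\sum_jy_j-k/2)^2]=0$.*

## 3 Open-Loop Chance-Peak Problem Statement

### 3.1 Assumptions

- **A1** The set $X=\{x:h_i(x)\ge0,\ i\in1..J\}$ lies in the open unit ball of $\mathbb R^n$, $n\ge2$. At each point of $X$, the $h_i$ that vanish have linearly independent gradients.
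- **A2** The functions $h_i,f_\ell,g_\ell,p$ are polynomials, and each $g_\ell g_\ell^T$ is positive definite on $X$.
- **A3** The probability measure $\mu_0$ is concentrated on the interior of $X$.

Boxes, balls and simple polytopes satisfy A1 after scaling.

For a level $\lambda$, set $Q=(p-\lambda,h_1,\dots,h_J)$ and
$$\Gamma=DQ\,DQ^T+\mathrm{diag}(Q_i^2).\tag{1}$$
The matrix $\Gamma(x)$ is positive definite exactly when the components of $Q$ that vanish at $x$ have independent gradients. We call $(p,\lambda)$ *$M$-regular* if $\Gamma\succeq I/M$ on $X$, $|\lambda|\le M$, and $|p|\le M$ on the complex polydisc of radius 2.

A level is *regular* if this holds for some $M$. Under A1, the semialgebraic Sard theorem shows that all but finitely many levels are regular.

### 3.2 VaR Problem

**Problem 3.1.** Given $\epsilon\in(0,1)$ and a horizon $T$, find
$$P^*=\sup_{S,\ t\le T}\mathrm{VaR}_\epsilon\big(p(x^S(t))\big).$$

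Define the peak exceedance probability and the peak mean by
$$F(\lambda)=\sup_{S,\ t\le T}\mathbb P\big(p(x^S(t))\ge\lambda\big),\qquad \Phi(\varphi)=\sup_{S,\ t\le T}\mathbb E\,\varphi(x^S(t)).$$
The inequality $F(\lambda)<\epsilon$ certifies that $P^*\le\lambda$.

### 3.3 Main Results

**Theorem 3.2.** *Assume A1–A3. For every $M$-regular $(p,\lambda)$ and every $\delta$, the construction of Sections 4–6 gives an SDP of size at most $\exp(C\Lambda^{2n+3})$ whose value satisfies*
$$F(\lambda)\le\gamma_\delta(\lambda)\le F(\lambda-\delta)+\delta.\tag{2}$$
*The constant $C$ depends only on the $h_i$, the modes, $T$ and $M$.*

**Corollary 3.3.** *Assume A1–A3. Suppose that the interior of $X$ is connected and contains the support of $\mu_0$. Suppose also that $P^*$ is a regular level larger than the maximum of $p$ on that support. Then every $\lambda\in[P^*+C\delta,\,P^*+c]$ passes the test $\gamma_\delta(\lambda)<\epsilon$, and no $\lambda<P^*$ passes it. Here $c,C$ may also depend on $p,\epsilon,\mu_0$.*

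A search over levels therefore gives a certified bound on $P^*$ with error $O(\delta)$.

To compare with all other SDPs, let $\mathcal P_\delta$ be the set of polynomials with $\deg p\le\Lambda$ and $\|p\|_\infty\le1$. A set $\mathcal C$ of pairs $(p,\gamma)$ is *$\delta$-accurate* if:

- every $(p,\gamma)\in\mathcal C$ has $\Phi(p)\le\gamma$;
- $(p,\gamma)\in\mathcal C$ whenever $p\in\mathcal P_\delta$ and $\gamma\ge\Phi(p)+\delta$.

Let $R(\delta)$ be the least order of a PSD cone that has an affine section projecting onto a $\delta$-accurate set. By conic duality, this definition covers every moment relaxation whose feasible set does not depend on $p$, whatever auxiliary variables it uses.

**Theorem 3.4.**

1. *Under A1–A3, $R(\delta)\le\exp(C\Lambda^{2n+3})$.*
2. *For each $d\ge1$ there is a system satisfying A1–A3 for which $R(\delta)\ge\exp(\Lambda^{d/8})$ for all small $\delta$. It has $n=4d+5$ states, a box as state set, quadratic drifts, $g_\ell=I$, $\mu_0$ concentrated at the origin, and $T=1$.*

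For $d\ge9$, part 2 rules out every hierarchy of this kind that has a fixed number of variables and an algebraic convergence rate uniform over $\mathcal P_\delta$.

**Theorem 3.5.** *Assume the Exponential Time Hypothesis (ETH), take the system of Theorem 3.4, and fix $\theta<d$. Let the input consist of $\delta$ and an $M$-regular rational pair $(p,\lambda)$ with $\deg p\le\Lambda$, where $M$ is a suitable constant. No algorithm running in time $\exp(\Lambda^\theta)$ times a polynomial in the input length can always return a number satisfying (2). The same holds for computing $P^*$ within $\delta$ at $\epsilon=1/2$.*

Polynomial time in $1/\delta$ is thus excluded at $d=2$, which is $n=13$.

## 4 Lifted Program

This section bounds $\Phi(\varphi)$ for a polynomial payoff $\varphi$. Choose polynomial *features* $\pi=(\pi_1,\dots,\pi_K)$ with $\pi_1=1$ and $\|\pi_j\|_\infty\le1$. Let $\rho_t$ be the law of $x^S(t)$ restricted to the event $t<\tau$, and put
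$$m(t)=\langle\pi,\rho_t\rangle\in B=[-1,1]^K,\qquad m_0=\langle\pi,\mu_0\rangle.$$

### 4.1 Measure Program

The variables are the following nonnegative measures, where $\ell\in1..N_s$ labels a mode and $\ell=\mathrm f$ labels the final time:

- $\sigma_\ell$ on $[0,T]\times B$;
- $\mu_\ell$ on $[0,T]\times B\times X$;
- an exit measure $\mu_\partial$ on $[0,T]\times B\times\partial X$.

The LP maximizes $\langle\varphi,\mu_{\mathrm f}+\mu_\partial\rangle$ subject to
$$\langle U,\sigma_{\mathrm f}\rangle=U(0,m_0)+\sum_{\ell=1}^{N_s}\big(\langle\partial_tU,\sigma_\ell\rangle+\langle\nabla_mU\cdot\mathcal L_\ell\pi,\mu_\ell\rangle\big)-\langle\nabla_mU\cdot\pi,\mu_\partial\rangle,\tag{3a}$$
$$\langle w\cdot\pi,\mu_\ell\rangle=\langle w\cdot m,\sigma_\ell\rangle\qquad\text{for every label }\ell.\tag{3b}$$
These constraints hold for all polynomials $U(t,m)$ and all $\mathbb R^K$-valued polynomials $w(t,m)$.

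Constraint (3b) carries the information pattern. At each $(t,m)$, the population sent to any one mode must have the moments $m$ of the whole population. To the resolution of the features, trajectories cannot be sorted by their state.

### 4.2 Function Program

The dual minimizes $U(0,m_0)$ over polynomials $U,w_\ell,w_{\mathrm f}$ in $(t,m)$. For all $(t,m)\in[0,T]\times B$ and all modes $\ell$, it requires
$$\begin{aligned}
&\partial_tU+w_\ell\cdot m\le0,&&&&\text{(4a)}\\
&w_\ell\cdot\pi(x)\ge\nabla_mU\cdot\mathcal L_\ell\pi(x)&&\forall x\in X,&&\text{(4b)}\\
&\nabla_mU\cdot\pi(x)\ge\varphi(x)&&\forall x\in\partial X,&&\text{(4c)}\\
&U\ge w_{\mathrm f}\cdot m,&&&&\text{(4d)}\\
&w_{\mathrm f}\cdot\pi(x)\ge\varphi(x)&&\forall x\in X.&&\text{(4e)}
\end{aligned}$$

**Theorem 4.1.** *Under A1–A3, every feasible point of (4) has $U(0,m_0)\ge\Phi(\varphi)$.*

*Proof.* Fix $S$ and $t^*\le T$. Dynkin's formula gives
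$$m(t)=m_0+\int_0^t\langle\mathcal L_{S(s)}\pi,\rho_s\rangle ds-\mathbb E[\pi(x^S(\tau));\ \tau\le t].$$
The noise is nondegenerate and $\partial X$ has measure zero, so $\tau$ has no atoms. Hence $m$ is continuous and of bounded variation.

Let $\sigma_\ell$ be the occupation measure of $(t,m(t))$ over the times $t\le t^*$ with $S(t)=\ell$. Let $\sigma_{\mathrm f}$ be the Dirac mass at $(t^*,m(t^*))$. Put $\mu_\ell=\sigma_\ell(dt,dm)\rho_t(dx)$ for every label. Let $\mu_\partial$ be the law of $(\tau,m(\tau),x^S(\tau))$ on the event $\tau\le t^*$.

The chain rule gives (3a), and the definition of $m$ gives (3b). Combining these with (4),
$$\langle\varphi,\mu_{\mathrm f}\rangle\le\langle w_{\mathrm f}\cdot m,\sigma_{\mathrm f}\rangle\le\langle U,\sigma_{\mathrm f}\rangle\le U(0,m_0)-\langle\varphi,\mu_\partial\rangle.$$
Finally, $\langle\varphi,\mu_{\mathrm f}+\mu_\partial\rangle=\mathbb E\varphi(x^S(t^*))$. ∎

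## 5 Finite SOS Program

### 5.1 Truncation

Write $z=(2t/T-1,m)$. Describe $X$ by the polynomials $1,\ 1-|x|^2,\ h_1,\dots,h_J$. Describe $\partial X$ by adding $-\prod_ih_i$ to this list.

The *order-$r$ program* requires the slack of each inequality in (4) to be a sum of terms
$$s(z,x)^2\,\iota(x)\prod_{i\in I}(1-z_i^2).\tag{5}$$
Here $\iota$ belongs to the relevant list, $I$ is any set of indices, and $s$ has degree at most $r$ in each variable. The unknowns $U,w_\ell,w_{\mathrm f}$ obey the same degree bound. This is an SDP of size at most $(Cr)^{K+n+1}$.

The number $K$ will grow as $\delta\to0$. We therefore need a degree bound whose exponent does not depend on $K$.

**Lemma 5.1.** *Let $Y$ be $X$ or $\partial X$, and let $\Theta\ge K+1$. Suppose that $G(z,x)$ has degree at most $\Theta$ in each variable and that $|G|\le\Theta$ on $[-1,1]^{K+1+n}$. If $G\ge1/\Theta$ on $[-1,1]^{K+1}\times Y$, then $G$ is a sum of terms (5) with $r\le\Theta^C$, where $C$ is independent of $K$.*

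*Proof.* See Appendix A. ∎

### 5.2 Convergence Criterion

The next theorem turns approximate solutions of the backward Kolmogorov equations, one for each signal, into a single polynomial certificate.

**Theorem 5.2.** *Let $\eta\in(0,1)$, and let $\Theta$ exceed $K+1$, $1/\eta$, $\|\varphi\|_\infty$ and the degrees of $\varphi$ and $\pi$. Suppose that vectors $a_S\in\mathbb R^K$, indexed by the signals of duration at most $T+1$, satisfy:*

- **C1** *$\|a_S\|_1\le\Theta$ and $\|a_{\ell^hS}-a_S\|_1\le\Theta h$.*
- **C2** *$(a_{\ell^hS}-a_S)\cdot\pi\ge\int_0^ha_{\ell^sS}\cdot\mathcal L_\ell\pi\,ds-\eta h$ on $X$.*
- **C3** *$a_S\cdot\pi\ge\varphi-\eta$ on $\partial X$, and $a_\emptyset\cdot\pi\ge\varphi-\eta$ on $X$.*
- **C4** *$a_S\cdot m_0\le\Phi(\varphi)+\eta$ whenever $|S|\le T$.*

*Then the program of order $r=\lceil\Theta^C\rceil$ has a feasible point with objective at most $\Phi(\varphi)+(8+6T)\eta$. The constant $C$ is independent of $K$.*

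*Proof.* **Step 1: a Lipschitz certificate.** For $s\in[0,T+1]$ and $m\in[-2,2]^K$, put
$$V(s,m)=\sup\{a_S\cdot m:|S|\le s\}.$$
By C1, $V$ is $\Theta$-Lipschitz in $m$ for the maximum norm. Deleting the beginning of a signal shows that it is $2\Theta$-Lipschitz in $s$. Also $V\ge a_\emptyset\cdot m$.

Let $(s,m)$ be an interior point at which $V$ is differentiable. Take a maximizing sequence $S_j$ along which $a_{S_j}$ converges. The limit is a subgradient of $V(s,\cdot)$, so it equals $\nabla_mV$. By C3,
$$\nabla_mV\cdot\pi\ge\varphi-\eta\quad\text{on }\partial X.\tag{6}$$

The vector $w=(a_{\ell^hS_j}-a_{S_j})/h$ satisfies $\|w\|_1\le\Theta$ and
$$V(s+h,m)\ge a_{S_j}\cdot m+h\,w\cdot m.$$
By C1 and C2, $w\cdot\pi\ge a_{S_j}\cdot\mathcal L_\ell\pi-\eta-O(h)$ on $X$. Let $j\to\infty$ and then $h\to0$ along subsequences. This produces a vector $w_\ell(s,m)$ with
$$\|w_\ell\|_1\le\Theta,\qquad w_\ell\cdot m\le\partial_sV,\qquad w_\ell\cdot\pi\ge\nabla_mV\cdot\mathcal L_\ell\pi-\eta\ \text{ on }X.\tag{7}$$
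The solutions of (7) form a compact convex set. Taking the one of least Euclidean norm makes $w_\ell$ measurable.

**Step 2: polynomial smoothing.** Put $\varrho=\eta/(10\Theta)$ and substitute $s=T+\varrho-t$. Restrict $V$ and $w_\ell$ to the box
$$[-\varrho,T+\varrho]\times[-1-\varrho,1+\varrho]^K.$$
Convolve them in each coordinate with the polynomial $c_k(1-y^2/(T+4)^2)^k$, normalized to have mass one on $|y|\le T+4$. The results $\tilde U,\tilde w_\ell$ are polynomials of degree at most $2k$ in each variable. Set $\tilde w_{\mathrm f}=a_\emptyset$.

On $\varrho\le|y|\le T+4$, both the kernel and its mass are at most $e_k=C\sqrt k\,e^{-ck\varrho^2}$. Two facts follow at each point of $[0,T]\times B$:

- The product kernel is nonnegative on the box and has mass at most one. At least $1-(K+1)e_k$ of this mass lies within distance $\varrho$ in the maximum norm.
- Differentiation commutes with the convolution up to boundary terms of size $4\Theta e_k$.

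Markov's inequality gives $\|\mathcal L_\ell\pi_j\|_\infty\le C\Theta^4$. A choice $k=\lceil\Theta^C\rceil$ therefore makes the total contribution of $e_k$ to each constraint and to the objective smaller than $\eta/2$.

The inequalities (6) and (7) are linear in $(\partial_sV,\nabla_mV,w_\ell)$. The only coefficient that depends on $(s,m)$ is the explicit $m$ in (7), and freezing it costs at most $\Theta\varrho$. Likewise, $V$ varies by at most $3\Theta\varrho$ within distance $\varrho$. So $(\tilde U,\tilde w)$ violates each constraint of (4) by at most $2\eta$. By C4,
$$\tilde U(0,m_0)\le V(T,m_0)+5\Theta\varrho+\eta/2\le\Phi(\varphi)+2\eta.$$

**Step 3: strict feasibility.** Recall that $\pi_1=1$. Add $3\eta$ to the first entry of every $\tilde w_\ell$, including $\tilde w_{\mathrm f}$, and set
$$U=\tilde U+3\eta m_1+3\eta+6\eta(T-t).$$
Every constraint of (4) now has slack at least $\eta$, and the objective is at most $\Phi(\varphi)+(8+6T)\eta$. The slacks have degrees and maxima on the cube bounded by $\Theta^C$. Lemma 5.1 completes the proof. ∎

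## 6 Choice of Features

This section verifies C1–C4 with $K=O(\Lambda^{2n+1})$ features. We may assume that $\delta$ is small.

### 6.1 Regularized Backward Solutions

For Theorem 3.2, define
$$q_0=p-\lambda+\delta/2,\qquad \psi=\tfrac12+\tfrac1\pi\arctan(q_0/\delta^2),$$
where $\pi$ in this formula is the usual constant. Then $0\le\psi\le1$. Moreover $\psi\ge1-\delta$ where $p\ge\lambda$, and $\psi\le\delta$ where $p\le\lambda-\delta$.

For Theorem 3.4(1), which we call the *mean case*, define instead $q_0=1$ and $\psi=p\in\mathcal P_\delta$. In both cases $|\mathcal L_\ell\psi|\le C\delta^{-4}$ on the cube.

For $i\ge1$ put $q_i=h_i+\delta^6$, and define two enlargements of $X$:
$$\Omega=\{|x|<1:q_i>0\ \ \forall i\ge1\},\qquad X'=\{|x|<1:q_i\ge\delta^6/2\ \ \forall i\ge1\}.$$
Both shrink to $X$ as $\delta\to0$, and $X'$ contains a $c\delta^6$-neighborhood of $X$. The modes are uniformly elliptic on $\overline\Omega$.

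From now on $Q=(q_0,\dots,q_J)$ in (1), so that $\Gamma\succeq cI$ on $\overline\Omega$. Call an index $i$ *active* at $x$ if $|q_i(x)|<c_0$. For a small constant $c_0$, the active gradients are uniformly independent. In particular, at most $n$ indices are active.

For $|S|\le T+1$, let $v_S(x)$ be the expectation of $\psi$ at time $|S|$ for the process that starts at $x$, follows $S$, and is frozen on $\partial\Omega$. Inside $\Omega$,
$$\partial_hv_{\ell^hS}=\mathcal L_\ell v_{\ell^hS},\qquad v_\emptyset=\psi.\tag{8}$$

**Lemma 6.1.** *We have $|v_S-\psi|\le\delta$ on $\partial X$, and $|\langle v_S,\mu_0\rangle-\mathbb E\psi(x^S(|S|))|\le\delta$.*

*Proof.* At a point of $\partial X$, some $q_i$ with $i\ge1$ equals $\delta^6$. On the strip $\Omega\cap\{q_i<c_0\}$ the gradient of $q_i$ is bounded below. For a large constant $A$, ellipticity then gives $\mathcal L_\ell(1-e^{-Aq_i})\le-c$ on the strip, for every $\ell$.

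Apply Dynkin's formula to this barrier. The mean time to leave the strip is $O(\delta^6)$, and so is the probability of leaving it through $q_i=c_0$. The mean time spent in $\Omega$ before $T+1$ is therefore $O(\delta^6)$. Dynkin's formula for $\psi$ now gives $|v_S-\psi|\le C\delta^2\le\delta$.

The second claim follows from the strong Markov property at $\tau$. ∎

### 6.2 Analyticity Uniformly in the Signal

The functions $v_S$ vary rapidly near the boundary and near the level set. We show that they remain analytic along vector fields tangent to these surfaces.

Let $\nu_i$ be the $i$-th column of $DQ^T\Gamma^{-1}$. By (1),
$$\nu_i\cdot\nabla q_j=\mathbf 1_{i=j}-q_j^2(\Gamma^{-1})_{ji}.$$
With $\mathbf e_j$ the coordinate vectors, let $Z_1,Z_2,\dots$ be the finite list of fields
$$\mathbf e_j-\sum_{i=0}^J(\partial_jq_i)\nu_i\quad(j\in1..n),\qquad q_i\nu_i\quad(i\in0..J),\qquad\delta^2\nu_0.$$
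These fields are holomorphic and bounded on a complex neighborhood of $\overline\Omega$ of fixed width. Put $\omega_0=|q_0|+\delta^2$, and $\omega_i=q_i$ for $i\ge1$. Two properties follow directly from the formulas.

- **Tangency.** For $i\ge1$, $Z_k\cdot\nabla q_i$ is $q_i$ times a bounded holomorphic function. The same holds for $i=0$, up to an added constant equal to $0$ or $\delta^2$.
- **Spanning.** At a point of $\Omega$, every vector $\xi$ is a combination of the $Z_k$ with coefficients bounded by $|\xi|+\sum_i|\xi\cdot\nabla q_i|/\omega_i$.

Let $\Psi_u$ be the time-one flow of $\sum_ku_kZ_k$. It is holomorphic in $u$ for complex $|u|<c$. By tangency, it is a diffeomorphism of $\Omega$ when $u$ is real.

**Lemma 6.2.** *The map $u\mapsto v_S\circ\Psi_u$ extends to a holomorphic $L^2(\Omega)$-valued function on a complex ball $|u|<c$, with norm at most $\delta^{-C}$.*

*Proof.* Tangency and Gronwall's inequality give $|q_0\circ\Psi_u-q_0|\le C|u|\omega_0$. For small complex $u$, the argument of the arctangent therefore stays away from its branch cuts. So $\psi\circ\Psi_u$ and $(\mathcal L_\ell\psi)\circ\Psi_u$ are holomorphic in $u$ and bounded by $\delta^{-C}$. In the mean case the same bound holds, because a polynomial in $\mathcal P_\delta$ is at most $C^\Lambda$ on a fixed complex neighborhood of the cube.

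Let $v(s,\cdot)$ be the function associated with the last $s$ time units of $S$, and let $\ell(s)$ be the mode at that time. For real $u$, the function $\tilde v=(v-\psi)\circ\Psi_u$ is the variational solution of
$$\partial_s\tilde v=\mathcal L^u_{\ell(s)}\tilde v+(\mathcal L_{\ell(s)}\psi)\circ\Psi_u\tag{9}$$
on the Lipschitz domain $\Omega$, with zero initial and boundary data. Here $\mathcal L_\ell^u$ is the pullback of $\mathcal L_\ell$ by $\Psi_u$.

The coefficients of $\mathcal L_\ell^u$ are holomorphic in $u$ with values in $C^1(\overline\Omega)$. For small complex $u$, the real part of the principal matrix remains uniformly positive. The associated forms on $H_0^1(\Omega)$ are thus bounded and satisfy Gårding's inequality, with constants independent of $\ell$, $u$ and $\delta$.

Lions' theorem [19] requires only measurability in time. It shows that $\partial_s-\mathcal L^u_{\ell(s)}$ is an isomorphism
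$$\{\tilde v\in L^2(H_0^1)\cap H^1(H^{-1}):\tilde v(0)=0\}\longrightarrow L^2(H^{-1}),$$
whose inverse is bounded independently of $S$. Inversion preserves holomorphy, and the space on the left embeds in $C(L^2)$. Solving (9) for complex $u$ and evaluating at $s=|S|$ proves the lemma. ∎

### 6.3 Cells and Features

Fix a small constant $\kappa>0$. Partition $X'$ into *cells* according to the integer parts of
$$x_j/\kappa\quad(j\in1..n),\qquad\operatorname{arsinh}(q_0/\delta^2)/\kappa,\qquad\log(q_i)/\kappa\quad(i\in1..J).$$
An active index takes $O(\Lambda)$ values and an inactive one takes $O(1)$ values. Hence there are $O(\Lambda^n)$ nonempty cells.

Choose a point $\bar x$ in each cell. Complete the functions $q_i$ that are active at $\bar x$ by suitable coordinates $x_j$. By uniform independence, this gives a holomorphic chart of fixed radius. Center and rescale it:
$$y_i=\frac{q_i-q_i(\bar x)}{\omega_i(\bar x)}\ \text{ for the active functions},\qquad y_j=x_j-\bar x_j\ \text{ for the added coordinates}.$$
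The cell lies in $|y|\le C\kappa$, and the real points with $|y|<c$ lie in $\Omega$.

Let $\mathcal T_kv$ equal, on each cell, the degree-$k$ Taylor polynomial of $v$ at $y=0$. Set $\mathcal T_kv=0$ outside $X'$.

**Lemma 6.3.** *Let $v$ be any of the functions $v_S$ or $\mathcal L_\ell v_S$, and let $k\ge1$. If $\kappa$ is small enough, then*
$$\|v\|_{C^3(X')}\le\delta^{-C},\qquad\sup_{X'}|v-\mathcal T_kv|\le\delta^{-C}2^{-k}.$$
*On each cell, $\mathcal T_kv$ is a polynomial in $(x,p(x))$ of degree at most $Ck$. Its coefficients depend linearly on $v$, and their absolute sum is at most $\delta^{-Ck}$. In the mean case it is a polynomial in $x$ alone.*

*Proof.* Expand the function of Lemma 6.2 as $\sum_\alpha u^\alpha v_\alpha(x)$. By Cauchy's estimates, there is a constant $c_1>0$ such that
$$A(x)=\sum_\alpha c_1^{|\alpha|}|v_\alpha(x)|$$
has $L^2$ norm at most $\delta^{-C}$. For almost every $x$, the series equals $v_S(\Psi_u(x))$ at all small rational $u$. By continuity it then does so at all small real $u$.

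The real set $|y|\le\kappa$ has volume at least $c\kappa^n\delta^{6n}$ in the $x$ variables. It therefore contains such a point $x_*$ with $A(x_*)\le\delta^{-C}$.

In the coordinates $y$, tangency makes the fields $Z_k$ bounded on a complex ball of fixed radius. Spanning shows that the derivative of $u\mapsto y(\Psi_u(x_*))$ at $u=0$ has a bounded right inverse. The inverse function theorem gives a holomorphic right inverse $u(y)$, real at real points, on a ball around $y(x_*)$. The radius of this ball does not depend on $\kappa$ or $\delta$.

Substituting $u(y)$ into the series extends $v_S$ holomorphically to a ball $|y|<c_2$, with bound $\delta^{-C}$. Here $c_2$ is independent of $\kappa$ once $\kappa$ is small. The coefficients of $\mathcal L_\ell$ in the coordinates $y$ are $O(\delta^{-12})$, so $\mathcal L_\ell v_S$ has a bound of the same form on a smaller ball.

Now choose $\kappa$ much smaller than $c_2$. Cauchy's estimates give the derivative bound and the Taylor error. The last assertions follow by substituting the definition of $y$, using $\omega_i(\bar x)\ge\delta^6/2$. ∎

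Let $\mathcal B_b$ be the tensor Bernstein operator of degree $b$ on $[-1,1]^n$. The features are the constant $1$ and the polynomials
$$\mathcal B_b\big[\mathbf 1_{\rm cell}\ x^\alpha(p/M)^j\big],\qquad|\alpha|+j\le Ck.\tag{10}$$
Only $j=0$ is used in the mean case. The features are bounded by one on the cube, and are computed from values on a rational grid.

Lemma 6.3 defines a linear map $\mathcal A$ into $\mathbb R^K$ such that $\mathcal Av\cdot\pi=\mathcal B_b\mathcal T_kv$.

**Lemma 6.4.** *There are choices $b=\lceil\delta^{-C_1}\rceil$ and $k=\lceil C_2\Lambda\rceil$ for which $\|\mathcal Av\cdot\pi-v\|_{C^2(X)}\le\delta$ for every $v$ in Lemma 6.3.*

*Proof.* Take a cutoff $\chi$ supported in $X'$ and equal to one within distance $c\delta^6$ of $X$, with $C^3$ norm at most $\delta^{-C}$. Split
$$\mathcal T_kv=\chi v+(1-\chi)\mathbf 1_{X'}v+(\mathcal T_kv-\mathbf 1_{X'}v).$$
Derivatives of a Bernstein polynomial are binomial averages of scaled finite differences. The three terms therefore contribute errors in $C^2(X)$ of at most
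$$\delta^{-C}b^{-1/2},\qquad\delta^{-C}b^2e^{-cb\delta^{12}},\qquad\delta^{-C}b^22^{-k}.$$
The first bound uses the $C^3$ norm, the second uses Hoeffding's inequality, and the third uses Lemma 6.3. Choose $C_1$ large, and then $C_2$. ∎

### 6.4 Proofs of the Upper Bounds

*Proof of Theorem 3.2.* Increase $C_1$ if necessary so that $|\mathcal B_b\psi-\psi|\le\delta$, and set $\varphi=\mathcal B_b\psi+2\delta$. Then
$$\mathbf 1_{p\ge\lambda}\le\varphi\le\mathbf 1_{p\ge\lambda-\delta}+4\delta.$$
Take $a_S=\mathcal Av_S$. By (8) and linearity, $\partial_ha_{\ell^hS}=\mathcal A\mathcal L_\ell v_{\ell^hS}$.

Lemma 6.3 gives C1 with $\Theta=\exp(C\Lambda^2)$. Lemma 6.4, applied to both $v_{\ell^hS}$ and $\mathcal L_\ell v_{\ell^hS}$, gives C2 with $\eta=C\delta$. Lemmas 6.1 and 6.4 give C3 and C4.

By Theorems 4.1 and 5.2, the program of order $r=\lceil\exp(C\Lambda^2)\rceil$ has value between $F(\lambda)$ and $F(\lambda-\delta)+C\delta$. There are $O(\Lambda^n)$ cells and $O(\Lambda^{n+1})$ features per cell. The size is therefore
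$$(Cr)^{K+n+1}\le\exp(C\Lambda^{2n+3}).$$
Running the construction with $\delta/C$ gives (2). ∎

*Proof of Theorem 3.4(1).* Use the mean case with $\varphi=p$. The features do not depend on $p$, and $p$ enters (4) linearly. Let $\mathcal C$ consist of the pairs $(p,\gamma)$ that admit a feasible point with $U(0,m_0)\le\gamma$. The preceding argument shows that $\mathcal C$ is $\delta$-accurate and has the stated size. ∎

*Proof of Corollary 3.3.* The maximum of $p$ on $X$ is not a regular level, so $P^*$ is smaller than that maximum. By connectedness, $p=P^*$ at some interior point, and $\nabla p\ne0$ there. In a small ball around that point, the set $\{P^*<p<P^*+a\}$ has volume at least $ca$ for small $a>0$.

Since $p<P^*$ on the support of $\mu_0$, there is $t_0>0$ such that $\mathbb P(p(x^S(t))\ge P^*)\le\epsilon/2$ for all $S$ and all $t\le t_0$.

For $t\in[t_0,T]$, the density of $\rho_t$ is bounded below on the ball. This bound is uniform in $S$, because the local Gaussian lower bound and the Harnack inequality hold for measurable coefficients [20]. The definition of $P^*$ also gives $\mathbb P(p(x^S(t))>P^*)\le\epsilon$.

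Hence $F(P^*+a)\le\epsilon-ca$ for small $a$. Levels near $P^*$ are regular with a common $M$, and (2) gives both claims. ∎

## 7 Computational Complexity

### 7.1 A Diffusion That Stores Many Numbers

A *block* has state $(\xi,z)\in\mathbb R^d\times\mathbb R$ and dynamics
$$d\xi=dW,\qquad dz=(w+z\,u\cdot\xi)\,dt+dW'.\tag{11}$$
There are $2d+2$ modes:

- *idle*, with $(w,u)=(0,0)$;
- *write*, with $(w,u)=(1,0)$;
- *move*, with $(w,u)=(0,\pm\mathbf e_i)$.

The full system consists of a scalar Brownian motion $x_0$ and four blocks $x^1,\dots,x^4$. The blocks share the signal and have independent noises. The system starts at the origin, with $X=[-1/n,1/n]^n$, $n=4d+5$ and $T=1$.

For a function $\zeta$ of one block, its *killed mean* is its expectation on the event that this block has not yet left its own box.

**Lemma 7.1.** *Let $N$ be large and $D=N^d$. There are rational polynomials $\zeta_1,\dots,\zeta_D$ of one block, computable in time polynomial in $N$, with the following properties.*

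1. *They vanish at the origin and on the boundary of the block's box.*
2. *They have degree at most $CN\log N$, and modulus at most $N^{CN}$ on the polydisc of radius 2.*
3. *At time $t_*=N^{-2}$, their vector $m(S,t_*)$ of killed means takes every value in $[1/4,3/4]^D$ as $S$ varies.*

*Proof.* **Step 1: an exact formula without stopping.** Given the path of $\xi$, the variable $z(t_*)$ is Gaussian with mean
$$\int_0^{t_*}w(s)\exp\Big(\int_s^{t_*}u\cdot\xi\Big)ds.$$
Define
$$Y(s)=\int_s^{t_*}s'u(s')\,ds',\qquad E(s)=\mathbb E\exp\Big(\int_s^{t_*}u\cdot\xi\Big)\ge1.$$
The Cameron–Martin formula gives, for $\theta\in\mathbb R^d$,
$$\mathbb E\big[z(t_*)e^{\theta\cdot\xi(t_*)-|\theta|^2t_*/2}\big]=\int_0^{t_*}w(s)E(s)e^{\theta\cdot Y(s)}ds.$$
Let $H_\alpha$ be the Hermite polynomials defined by $e^{\theta\cdot\xi-|\theta|^2t_*/2}=\sum_\alpha\theta^\alpha H_\alpha(\xi)/\alpha!$. Comparing coefficients,
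$$\mathbb E\big[z(t_*)H_\alpha(\xi(t_*))\big]=\int_0^{t_*}w(s)E(s)Y(s)^\alpha ds.\tag{12}$$
Thus the move modes position a pointer $Y$, and the write mode deposits mass at the pointer.

**Step 2: writing on a grid.** Take the grid $\Delta\{0,\dots,N-1\}^d$ with $\Delta=t_*^2/(8D)$. Fix a schedule of moves under which $Y$ visits all its points by neighboring steps, ends at the origin at time $t_*$, and pauses for time $t_*/(4D)$ at each point. During $[t_*/2,t_*]$ the pointer has speed at least $t_*/2$, so this schedule fits in that interval.

During the $j$-th pause, $E$ is a constant $E_j\ge1$ that depends only on the moves. Given $a\in[0,1]^D$, let $S_a$ write for the fraction $a_j/E_j$ of that pause. It idles at all remaining times.

Let $\sum_\alpha l_{j\alpha}Y^\alpha$ be the tensor Lagrange polynomial of the $j$-th grid point, and put
$$\tilde\zeta_j=\frac{4D}{t_*}\,z\sum_\alpha l_{j\alpha}H_\alpha(\xi).$$
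By (12), the unstopped mean of $\tilde\zeta_j$ under $S_a$ is exactly $a_j$. This polynomial has degree at most $dN$, and its coefficients have absolute sum at most $N^{CN}$. The moments of $z(t_*)$ of any fixed order are bounded, so the second moment of $\tilde\zeta_j$ is also at most $N^{CN}$.

**Step 3: the boundary.** Let
$$\zeta_j=\tilde\zeta_j\prod_y\big(1-(ny)^{2N_1}\big),$$
where $y$ runs over the $d+1$ coordinates of the block. The block leaves the box of half the width before time $t_*$ with probability at most $Ce^{-cN^2}$. The Cauchy–Schwarz inequality then gives
$$|m_j(S_a,t_*)-a_j|\le N^{CN}\big(4^{-N_1}+e^{-cN^2}\big).$$
This is below $1/4$ for $N_1=\lceil C'N\log N\rceil$ with $C'$ large. Properties 1 and 2 hold for this choice.

By Girsanov's theorem, $m(S_a,t_*)$ is continuous in $a$. For a target $\bar m\in[1/4,3/4]^D$, the map $a\mapsto a-m(S_a,t_*)+\bar m$ sends $[0,1]^D$ into itself. Brouwer's fixed point theorem gives property 3. ∎

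For a quartic form $\mathcal R(m)=\sum\mathcal R_{ijkl}\,m_im_jm_km_l$, define
$$P_{\mathcal R}=\sum\mathcal R_{ijkl}\,\zeta_i(x^1)\zeta_j(x^2)\zeta_k(x^3)\zeta_l(x^4).$$
Let $\tau'$ be the first exit time of the four blocks, run without regard to $x_0$. The signal is deterministic, so the blocks are independent. Therefore, for every $S$ and $t$,
$$\mathbb E[P_{\mathcal R};\ t<\tau']=\mathcal R(m(S,t)).\tag{13}$$
This identity is where the open-loop information pattern enters.

We use the linear coordinates
$$y_0=2m_D,\qquad y_j=2m_j-m_D\quad(1\le j<D).$$
By Lemma 7.1, every point with $y_0=1$ and $(y_1,\dots,y_{D-1})\in\{0,1\}^{D-1}$ is attained at time $t_*$.

The forms below have coefficients bounded by a polynomial in $D$. We may thus fix $\Theta=N^{C_3N}$, with $C_3$ a large integer, such that $P_{\mathcal R}$ and $(1-n^2x_0^2)P_{\mathcal R}$ have degree at most $\log\Theta$ and modulus at most $\Theta$ on the polydisc.

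### 7.2 Size of Semidefinite Programs

*Proof of Theorem 3.4(2).* Take the largest $N$ with $32\Theta\le1/\delta$, so that $N\ge c\Lambda/\log\Lambda$. Let $k$ be the largest odd integer not exceeding $D^{1/7}$. For each $k$-subset $I\subset1..D-1$, put
$$\mathcal R_I=y_0^2\Big[\Big(\sum_{j\in I}y_j-\frac k2y_0\Big)^2-\frac3{16}y_0^2\Big]+256k^2\sum_{j\in I}y_j^2(y_j-y_0)^2.$$

This form is nonnegative on $\mathbb R^D$. By homogeneity and continuity, it suffices to check the case $y_0=1$.

- If every $y_j$ with $j\in I$ is within $1/(16k)$ of $\{0,1\}$, the first square is at least $(7/16)^2>3/16$, because $k$ is odd.
- Otherwise some $|y_j(y_j-1)|$ is at least $1/(32k)$, and the last term is at least $1/4$.

Let $p_I=-(1-n^2x_0^2)P_{\mathcal R_I}/\Theta$. This polynomial belongs to $\mathcal P_\delta$ and vanishes on $\partial X$. Let $\beta(t)>0$ be the killed mean of $1-n^2x_0^2$, and note that $\beta(t_*)\ge1/2$. By (13),
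$$\mathbb E\,p_I(x^S(t))=-\beta(t)\,\mathcal R_I(m(S,t))/\Theta\le0.$$
Hence $\Phi(p_I)\le0$. Every $\delta$-accurate set $\mathcal C$ therefore contains the points $(p_I,\gamma_*)$, where $\gamma_*=\beta(t_*)/(16\Theta)\ge\delta$.

For each Boolean $y$, choose a signal $S_y$ that attains it. The affine function $(p,\gamma)\mapsto\gamma-\mathbb E\,p(x^{S_y}(t_*))$ is nonnegative on $\mathcal C$. Its value at $(p_I,\gamma_*)$ is
$$\frac{\beta(t_*)k^2}{\Theta}\,G(y_I),\qquad G(y)=\frac1{k^2}\Big[\Big(\sum_jy_j-\frac k2\Big)^2-\frac18\Big].$$

The function $G$ takes values in $[1/(8k^2),1]$, and Grigoriev's pseudo-density gives it the value $-1/(8k^2)$. Lemmas 2.2 and 2.3, with $e=1/(9k^2)$, yield
$$R(\delta)+1\ge k^{-C}\Big(\frac{cD}{k^{13/2}\log D}\Big)^{k/4}\ge e^k$$
for large $D$. Finally, $k\ge c(\Lambda/\log\Lambda)^{d/7}\ge2\Lambda^{d/8}$ for small $\delta$. ∎

### 7.3 Running Time of VaR Algorithms

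*Proof of Theorem 3.5.* Consider systems of $O(D)$ equations $y_i+y_j+y_k=1$ in $D-1$ Boolean variables. Under ETH, their solvability cannot be decided in time $2^{o(D)}$. This follows from sparsification [21] and the standard linear-size reduction to positive 1-in-3 satisfiability. Padding lets us assume that $D=N^d$.

Given such a system, put
$$\mathcal R=32\Big[y_0^2\sum_{\rm equations}(y_i+y_j+y_k-y_0)^2+\sum_jy_j^2(y_j-y_0)^2\Big]-y_0^4.$$
At a solution with $y_0=1$, we have $\mathcal R=-1$.

If there is no solution, then $\mathcal R\ge0$ everywhere. Indeed, at $y_0=1$ either some $y_j$ is at distance at least $1/4$ from $\{0,1\}$, or rounding shows that some equation has residual at least $1/4$. In both cases the bracket is at least $1/32$.

Set $\eta=\Theta^{-8}$ and
$$p=x_0-\eta P_{\mathcal R}/\Theta.$$
Let $k_t$ be the density of Brownian motion killed at $\pm1/n$. It is even, with $k_t(0)\ge c/\sqrt t$ and $|k_t'|\le C/t$ for $t\le1$. Condition on the blocks and use (13). For $0<\lambda\le\eta$, this gives
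$$\mathbb P(p\ge\lambda,\ t<\tau)=\tfrac12\mathbb P(t<\tau)-k_t(0)\Big[\lambda\,\mathbb P(t<\tau')+\frac\eta\Theta\mathcal R(m(S,t))+O\Big(\frac{\eta^2}{\sqrt t}\Big)\Big].\tag{14}$$

On the event $\tau\le t$, either $P_{\mathcal R}=0$ or $x_0=\pm1/n$. There, $p\ge\lambda$ implies $x_0>0$. By symmetry,
$$\mathbb P(p\ge\lambda,\ \tau\le t)\le\tfrac12\mathbb P(\tau\le t).\tag{15}$$

**Solvable instances.** Take a signal that attains a solution at $t_*$, and put $\lambda_*=\eta/(2\Theta)$. At this level the bracket in (14) is at most $-\eta/(4\Theta)$. The stopping probability is at most $Ce^{-cN^2}$, which is much smaller than $\eta/\Theta$. Hence $F(\lambda_*)>1/2$ and $P^*\ge\lambda_*$.

**Unsolvable instances.** Take $\lambda=\eta^{5/4}$. The drifts are bounded on $X$, so $\mathbb P(t<\tau')\ge c$ for all $S$ and $t\le1$. For $t\ge\eta$, equations (14) and (15) give
$$\mathbb P(p\ge\eta^{5/4})\le\tfrac12-c\eta^{5/4}.\tag{16}$$
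For $t<\eta$, the process stays within $c\eta^{1/4}$ of the origin except with probability $Ce^{-c/\sqrt\eta}$. The polynomial $P_{\mathcal R}/\Theta$ vanishes at the origin and has bounded gradient on $X$. Outside the exceptional event we therefore have $p\le x_0+\eta^{5/4}/2$, and (16) follows again. Hence $F(\eta^{5/4})\le1/2-c\eta^{5/4}$ and $P^*\le\eta^{5/4}=\eta/\Theta^2$.

**Conclusion.** Take $\delta=\eta^2$. A number satisfying (2) at $\lambda_*$ distinguishes the two cases, and so does an approximation of $P^*$ within $\delta$.

The polynomial $p$ is within $\eta$ of $x_0$ on the polydisc, so $(p,\lambda_*)$ is $M$-regular for a fixed $M$. It has degree at most $\Lambda$ and can be written down in time polynomial in $N$. Since $\Lambda=O(N\log N)$ and $\theta<d$, we have $\Lambda^\theta=o(D)$. An algorithm with the stated running time would contradict ETH. ∎

## 8 Extension to Degenerate Noise

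Ellipticity can be dropped when trajectories are not stopped, at the price of a larger program. This covers deterministic modes with a random initial state.

**Theorem 8.1.** *Let $X=\{h_i\ge0\}$ lie in the open unit ball of $\mathbb R^n$, $n\ge2$. Suppose that $X$ contains the support of $\mu_0$ and is invariant under each polynomial mode. Let the process run without stopping, and delete (4c). For every polynomial $\varphi$ and every $\theta\in(0,1)$, a program of size at most $\exp(C\delta^{-\theta})$ has value in $[\Phi(\varphi),\Phi(\varphi)+\delta]$. Here $C$ also depends on $\varphi$ and $\theta$.*

*Proof.* Theorems 4.1 and 5.2 hold with the boundary terms omitted.

Cut off $f_\ell$ and $g_\ell$ smoothly outside the cube, and let $v_S(x)$ be the expectation of $\varphi$ at time $|S|$ when starting from $x$. The moment bounds for derivatives of stochastic flows show that every derivative of $v_S$ is bounded on the cube, uniformly over $|S|\le T+1$.

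Take as features the tensor Chebyshev polynomials of degree at most $\delta^{-\theta/(2n)}$ in each variable. Let $a_S$ consist of the corresponding Chebyshev coefficients of $v_S$. The expansions of $v_S$ and $\mathcal L_\ell v_S$ converge in $C^2$ faster than any power of the degree, uniformly in $S$.

So C1–C4 hold with $\eta=O(\delta)$, $\Theta=O(1/\delta)$ and $K=O(\delta^{-\theta/2})$. The size is $\exp(O(\delta^{-\theta/2}\Lambda))$. ∎

Applying this theorem to polynomial majorants of $\mathbf 1_{p\ge\lambda}$ yields SDPs satisfying (2) at every level. No quasi-polynomial size bound is claimed for them.

## 9 Conclusion

Adjoining moments of the law to the state removes the gap between occupation measure relaxations and open-loop switching. For nondegenerate polynomial diffusions with transversal constraints, polylogarithmically many moments suffice to test a regular VaR level. The resulting SDPs have quasi-polynomial size. For bounding the peak mean uniformly in the objective, the worst-case size is $\exp(\log^{\Theta(n)}(1/\delta))$.

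The results are asymptotic, and no numerical performance is claimed. Both lower bounds let the state function vary with $\delta$, so the complexity for a single fixed $p$ remains open. Other open questions are the exact exponent, degenerate noise with absorption, and signals that may use noisy measurements.

## References

[1] J. Miller, M. Tacchi, M. Sznaier, A. Jasour. Peak Value-at-Risk estimation of stochastic processes using occupation measures. arXiv:2303.16064.

[2] M. Claeys, J. Daafouz, D. Henrion. Modal occupation measures and LMI relaxations for nonlinear switched systems control. *Automatica*, 2016.

[3] J. Miller, D. Henrion, M. Sznaier, M. Korda. Peak estimation for uncertain and switched systems. *IEEE CDC*, 2021.

[4] M. J. Cho, R. H. Stockbridge. Linear programming formulation for optimal stopping problems. *SIAM J. Control Optim.*, 2002.

[5] J. Miller, M. Tacchi, D. Henrion, M. Sznaier. Unsafe probabilities and risk contours for stochastic processes using convex optimization. arXiv:2401.00815.

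[6] A. Lamperski, K. R. Ghusinga, A. Singh. Analysis and control of stochastic systems using semidefinite programming over moments. arXiv:1702.00422.

[7] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

[8] T. Breiten, K. Kunisch, L. Pfeiffer. Control strategies for the Fokker–Planck equation. *ESAIM: COCV*, 2018.

[9] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[10] R. D. Smallwood, E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.*, 1973.

[11] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[12] D. Henrion, M. Infusino, S. Kuhlmann, V. Vinnikov. Infinite-dimensional moment-SOS hierarchy for nonlinear partial differential equations. Preprint, 2023.

[13] B. Guo, I. Babuška. The h-p version of the finite element method. *Comput. Mech.*, 1986.

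[14] S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh A*, 1990.

[15] M. Laurent, L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optim. Lett.*, 2023.

[16] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015; full version arXiv:1411.6317.

[17] L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Math. Program.*, 2023.

[18] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[19] J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*, Chapter 3. Springer, 1972.

[20] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 1968.

[21] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.

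## Appendix A: Proof of Lemma 5.1

We use the kernel method of [15] in the variables $z$, and Lemma 2.1 in the variables $x$.

Let $T_j$ be the Chebyshev polynomials, and put $k=\lceil32\Theta^5\rceil$. The Fejér kernel
$$\mathcal K(z,z')=1+2\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)T_j(z)T_j(z')$$
is nonnegative on $[-1,1]^2$. Integration against it, with respect to the Chebyshev probability measure, defines an operator $\mathcal F$ that multiplies $T_j$ by $1-j/(k+1)$.

The Chebyshev coefficients of a polynomial are at most twice its maximum modulus. On univariate polynomials of degree at most $\Theta$, it follows that
$$\|\mathcal F^{-1}-I\|_{\infty\to\infty}\le4\Theta^2/k.$$
Let $\tilde G$ be obtained by applying $\mathcal F^{-1}$ to $G$ in each of the $K+1$ variables $z_i$. On the cube,
$$|\tilde G-G|\le\Theta\big[(1+4\Theta^2/k)^{K+1}-1\big]\le\frac1{4\Theta}.$$
Hence $\tilde G\ge1/(2\Theta)$ on $[-1,1]^{K+1}\times Y$.

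Apply $\mathcal F$ in each variable and evaluate the integrals by an exact Gauss–Chebyshev rule. This gives a finite sum with positive weights:
$$G(z,x)=\sum_{z'}c_{z'}\,\tilde G(z',x)\prod_i\mathcal K(z_i,z_i').$$
Lemma 2.1 represents each $\tilde G(z',\cdot)$ with degree at most $\Theta^C$. By the Markov–Lukács theorem, each $\mathcal K(\cdot,z_i')$ equals $s_0+(1-z_i^2)s_1$ for SOS polynomials $s_0,s_1$ of degree at most $k+1$. Multiplying these representations gives a sum of terms (5) with $r\le\Theta^C$. ∎
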